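# Network Localization and Multi-Dimensional Scaling: Spurious Minima and a Treewidth Characterization up to Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the least squares (raw stress) formulation of anchor-free Sensor Network Localization and Multi-Dimensional Scaling, and we ask for which measurement graphs escaping saddle points is enough. We answer this question for connected graphs in dimension $n\le 3$. All local minimum points are global, for almost every vector of positive measurements, if and only if the graph has treewidth at most $n$. Our main contribution is the necessity of this condition. Every connected graph of larger treewidth admits noise-free measurements with a non-global local minimum, and such a minimum survives all small perturbations of the data. In particular, in these dimensions, this happens for every generically uniquely localizable network with at least $n+2$ sensors. In dimension three it also happens for the Wagner graph and the pentagonal prism, although the convex relaxation of the problem always has the correct optimal value on these two graphs.

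**Keywords:** sensor network localization; multi-dimensional scaling; spurious local minimum; treewidth; prestress stability

## 1 Introduction

In this paper, $G$ is a connected simple graph with vertex set $\{1,2,\ldots,K\}$, $K\ge2$, and edge set $\mathcal{E}$. Given measurements $\mathbf{d}\in(0,\infty)^{\mathcal E}$, we consider the non-convex and non-smooth problem

$$\min_{\mathbf{x}_1,\ldots,\mathbf{x}_K\in\mathbb{R}^n}\quad \mathcal{F}_{\mathbf d}(\mathbf{x})\equiv\sum_{(i,j)\in\mathcal{E}}\left(\|\mathbf{x}_i-\mathbf{x}_j\|-d_{ij}\right)^2. \tag{1}$$

The measurements are *noise-free* if they are the edge lengths of some configuration in $\mathbb{R}^n$.

Gur and Sabach [15] gave an explicit procedure for escaping the non-differentiable points of $\mathcal{F}_{\mathbf d}$. They also gave a test, based on the degrees in $G$, that exposes some of its differentiable saddles. Such tools cannot improve a local minimum point, so their reach depends on whether all local minimum points are global. It is observed in [15, Remark 1] that this is true for a single measurement. We ask how far this observation extends: *on which graphs are saddle points the only obstacle?*

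We settle the question for $n\in\{1,2,3\}$. Our contributions are the following.

1. In Section 3, we give a criterion that transfers a non-global local minimum from a minor of $G$ to $G$ itself. The difficulty is that all terms in (1) have unit weight, so the remaining edges cannot be switched off.

2. In Section 4, we prove that if $n\le3$ and the treewidth of $G$ exceeds $n$, then $\mathcal{F}_{\mathbf d}$ has a non-global local minimum for an open set of measurements that includes noise-free ones (Theorem 3). The same holds in any dimension if $G$ has a $K_{n+2}$ minor.

3. In Section 5, we show that the list of obstructions is complete. If the treewidth is at most $n$, then for almost every $\mathbf d$, every stationary point with a positive semi-definite Hessian is a global minimum point. This yields an exact characterization for $n\le3$ (Theorem 4). We also show that the characterization fails in some higher dimensions.

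## 2 Motivation and Earlier Work

In Sensor Network Localization (SNL), the vertices are sensors and $G$ records which distances were measured. In Multi-Dimensional Scaling (MDS), the vertices are data points and $\mathcal F_{\mathbf d}$ is called the raw stress. In SNL the graph is often chosen before any measurement is taken, so a guarantee that depends only on $G$ is of particular use.

Much of the landscape theory concerns the complete graph. Trosset and Mathar [22] exhibited a non-global local minimum of the raw stress, while there is none when $n\ge K-1$ (see [13]). For the smooth variant that fits squared distances, noise-free examples were found by Song et al. [21] and by Criscitiello et al. [10]. The examples in [10] reflect a point across a hyperplane, as does one of our constructions. For that variant, with complete noise-free data, raising the dimension removes all non-global local minima [9, 10], and one extra dimension is enough [25]. McRae [18] analyzed over-parametrization for losses of the form (1) in phase retrieval and matrix sensing. Wu [24] gave a sufficient condition, in terms of rank-width, for factorized semi-definite programs with unit diagonal. We are not aware of an earlier necessary and sufficient condition on $G$ for Problem (1).

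The closest graph-theoretic result concerns optimal values. To state it, we recall two notions [12]. The *treewidth* $\operatorname{tw}(G)$ is at most $n$ if one can add edges and renumber the vertices so that, for each $k\ge2$, the neighbors of $k$ among $1,\ldots,k-1$ form a non-empty clique of size at most $n$. A graph $H$ is a *minor* of the connected graph $G$ if there is a map $\beta$ from the vertices of $G$ onto those of $H$, such that each set $\beta^{-1}(k)$ is connected and each edge of $H$ is the image of an edge of $G$.

We write $K_m$ for the complete graph, $K_{2,2,2}$ for the octahedron and $C_5\times K_2$ for the pentagonal prism. The Wagner graph $V_8$ is an $8$-cycle together with its four long diagonals.

**Theorem 1** (Forbidden minors [1, 12])**.** *For $n\in\{1,2\}$, we have $\operatorname{tw}(G)\le n$ if and only if $G$ has no $K_{n+2}$ minor. Moreover, $\operatorname{tw}(G)\le3$ if and only if none of $K_5$, $K_{2,2,2}$, $V_8$ and $C_5\times K_2$ is a minor of $G$.*

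**Theorem 2** (Belk and Connelly [3, 4])**.** *The graph $G$ has neither a $K_5$ nor a $K_{2,2,2}$ minor if and only if every configuration of $G$, in any Euclidean space, has the same edge lengths as some configuration in $\mathbb{R}^3$.*

For the graphs of Theorem 2, the squared edge lengths attainable in $\mathbb R^3$ form a convex cone [19, 20], and $\mathcal F_{\mathbf d}$ is a convex function of these squared lengths. One might therefore expect these graphs to be the answer to our question for $n=3$. We will see that $V_8$ and $C_5\times K_2$ refute this.

## 3 Certifying Traps

In this section, we develop a criterion for the existence of non-global local minima. For a graph $H$ and a configuration $\mathbf y$ of its vertices in any Euclidean space, $\mathbf r_H(\mathbf y)$ denotes the vector of edge lengths and $\mathbf s_H(\mathbf y)$ the vector of their squares. Thus $\mathcal F_{\mathbf d}(\mathbf x)=\|\mathbf r_G(\mathbf x)-\mathbf d\|^2$. In intermediate steps we allow $\mathbf d$ to have zero entries.

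A *trap* of $\mathcal F_{\mathbf d}$ is a connected component of a sub-level set $\{\mathcal F_{\mathbf d}\le c\}$ that contains no global minimum point. Such sets are called spurious valleys in [23]. Since $G$ is connected, the sub-level sets are compact modulo translations. They are also semi-algebraic, so they have finitely many components [5]. Hence $\mathcal F_{\mathbf d}$ attains its minimum over any trap, at a non-global local minimum point.

We say that $G$ is *trapping in $\mathbb R^n$* if there is an open set $\mathcal D\subseteq(0,\infty)^{\mathcal E}$, containing a noise-free vector, such that $\mathcal F_{\mathbf d}$ has a trap for every $\mathbf d\in\mathcal D$.

**Lemma 1.** *Let $\mathbf d=\mathbf r_G(\mathbf x^*)$ for some $\mathbf x^*\in\mathbb R^{nK}$, possibly with coincident points. Let $\mathcal U\subseteq\mathbb R^{nK}$ be open and invariant under translations, and let $\mathbf q\in\mathcal U$. If $\mathcal F_{\mathbf d}>0$ on $\mathcal U$ and $\mathcal F_{\mathbf d}(\mathbf q)<\inf_{\partial\mathcal U}\mathcal F_{\mathbf d}$, then $G$ is trapping in $\mathbb R^n$.*

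*Proof.* The minimum of $\mathcal F_{\mathbf d}$ over $\overline{\mathcal U}$ is attained in $\mathcal U$, so it is positive. Since $|\sqrt{\mathcal F_{\mathbf d'}}-\sqrt{\mathcal F_{\mathbf d}}|\le\|\mathbf d'-\mathbf d\|$, all $\mathbf d'$ in some open ball around $\mathbf d$ satisfy

$$\mathcal F_{\mathbf d'}(\mathbf x^*)<\min_{\overline{\mathcal U}}\mathcal F_{\mathbf d'}\le\mathcal F_{\mathbf d'}(\mathbf q)<\inf_{\partial\mathcal U}\mathcal F_{\mathbf d'}.$$

The component of $\{\mathcal F_{\mathbf d'}\le\mathcal F_{\mathbf d'}(\mathbf q)\}$ that contains $\mathbf q$ misses $\partial\mathcal U$. It therefore lies in $\mathcal U$ and is a trap. Let $\mathcal D$ consist of the positive vectors in the ball. It contains $\mathbf r_G(\mathbf x)$ for every $\mathbf x$ near $\mathbf x^*$ with distinct points. □

Now let $H$ be a minor of $G$, with map $\beta$. A configuration $\mathbf y$ of $H$ induces the configuration $\mathbf y^\beta_i\equiv\mathbf y_{\beta(i)}$ of $G$.

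**Lemma 2.** *Let $\mathbf p$ be a configuration of $H$ in some Euclidean space, and assume that $\mathbf d\equiv\mathbf r_G(\mathbf p^\beta)$ is attained by a configuration of $G$ in $\mathbb R^n$. Let $U$ be an open, translation-invariant set of configurations of $H$ in $\mathbb R^n$, and let $\mathbf q\in U$. Assume that*

*(i) $\mathbf r_H(\mathbf y)\neq\mathbf r_H(\mathbf p)$ for all $\mathbf y\in U$;*

*(ii) $\inf_{\mathbf y\in\partial U}\|\mathbf r_H(\mathbf y)-\mathbf r_H(\mathbf p)\|_\infty>K\sqrt{\mathcal F_{\mathbf d}(\mathbf q^\beta)}$.*

*Then $G$ is trapping in $\mathbb R^n$.*

*Proof.* Choose a representative in each set $\beta^{-1}(k)$, and let $\bar{\mathbf x}$ be the restriction of $\mathbf x\in\mathbb R^{nK}$ to the representatives. For an edge $(k,l)$ of $H$, the two representatives are joined in $G$ by a path with fewer than $K$ edges. We can choose it so that one edge has measurement $\|\mathbf p_k-\mathbf p_l\|$ and all the others have measurement $0$. Each residual is at most $\sqrt{\mathcal F_{\mathbf d}(\mathbf x)}$ in absolute value, so the triangle inequality gives

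$$\|\mathbf r_H(\bar{\mathbf x})-\mathbf r_H(\mathbf p)\|_\infty\le K\sqrt{\mathcal F_{\mathbf d}(\mathbf x)}.$$

Lemma 1 now applies to the set $\mathcal U=\{\mathbf x:\bar{\mathbf x}\in U\}$ and the point $\mathbf q^\beta$. □

The graph $G$ may contain edges between any two of the sets $\beta^{-1}(k)$. To verify (ii) for every $G$, we will therefore make *all* pairwise distances of $\mathbf q$ agree with those of $\mathbf p$, up to an error that is negligible compared to the left-hand side.

## 4 Constructing Traps

In this section, we treat each of the forbidden minors of Theorem 1. Three different mechanisms are needed.

### 4.1 Cycles on the Line

**Proposition 1.** *If $G$ contains a cycle, then $G$ is trapping in $\mathbb R$.*

*Proof.* Let $(u,v)$ be an edge of a cycle and let $T$ be large. Set $x^*_u=1$, $x^*_v=-T$ and $x^*_j=0$ otherwise, and let $\mathbf d=\mathbf r_G(\mathbf x^*)$. Let $O$ be the open set on which $x_j>x_v$ for all neighbors $j$ of $v$, and $x_j>x_u$ for all neighbors $j\ne v$ of $u$. Writing $\mathbf x=\mathbf x^*-2\mathbf e_u+\mathbf y$, we have on $O$

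$$\mathcal F_{\mathbf d}(\mathbf x)=(y_u-y_v-2)^2+\sum_{(i,j)\in\mathcal E\setminus\{(u,v)\}}(y_i-y_j)^2 .$$

This quadratic is positive everywhere, because deleting $(u,v)$ leaves $G$ connected. Modulo translations, it is strictly convex and is minimized at $\mathbf y=2\boldsymbol\phi$, where $\mathbf L\boldsymbol\phi=\mathbf e_u-\mathbf e_v$ and $\mathbf L$ is the Laplacian of $G$.

We check that this minimizer lies in $O$. By the maximum principle, $\phi_v\le\phi_j\le\phi_u$ for all $j$, and $\phi_v<\phi_u$. If $j\neq v$ is a neighbor of $u$, then $\phi_j$ is an average of values that include $\phi_u$, so $\phi_j>\phi_v$. Therefore

$$2(\phi_u-\phi_j)<(\phi_u-\phi_j)+(\phi_u-\phi_v)\le(\mathbf L\boldsymbol\phi)_u=1,$$

which means that $x_j-x_u=1-2(\phi_u-\phi_j)>0$. The inequalities at $v$ hold for large $T$. We conclude by applying Lemma 1 to the union of all translates of a small open ball around the minimizer. □

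### 4.2 Two Nearly Independent Reflections

Here we work near a hyperplane and arrange two reflections, each of which changes the distances very little but is costly to perform continuously.

**Proposition 2.** *Assume that $n\ge2$ and $G$ has a $K_{n+2}$ minor, or that $n=3$ and $G$ has a $K_{2,2,2}$ minor. Then $G$ is trapping in $\mathbb R^n$.*

*Proof.* Let $H$ be the minor and let $\Pi=\mathbb R^{n-1}\times\{0\}$. We define a configuration $\mathbf y^0$ of $H$ in $\Pi$ and two vertex sets $N$ and $S$. In both cases $H$ has a triangle $a,b,c$, and we set $\mathbf y^0_a=\mathbf y^0_b=\mathbf 0$ and $\mathbf y^0_c=-\mathbf e_1$.

- For $K_{n+2}$, call the other vertices $1,\ldots,n-1$. Set $\mathbf y^0_k=\mathbf e_k$, $N=\{1,\ldots,n-1\}$ and $S=N\cup\{c\}$.
- For $K_{2,2,2}$, let $a',b',c'$ be the vertices opposite to $a,b,c$. Place them at $(1,0,0)$, $(1,1,0)$ and $(1,2,0)$, respectively. Set $N=\{c,c'\}$ and $S=\{a',b',c\}$.

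Let $\mathbf p^\pm_\epsilon$ be obtained from $\mathbf y^0$ by adding $\epsilon^2\mathbf e_n$ to the position of $b$ and $\pm\epsilon\mathbf e_n$ to the position of $c$. The following properties hold.

(P1) Each $k\in N$ is adjacent to both $a$ and $b$, and $(\mathbf y_k^0)_{k\in N}$ is a basis of $\Pi$.

(P2) $S$ is a clique, each $k\in S$ is adjacent to $a$ or $b$, and $(\mathbf y^0_k)_{k\in S\setminus\{c\}}$ is a basis of $\Pi$.

(P3) For $\epsilon\ge0$, every configuration with the edge lengths of $\mathbf p^+_\epsilon$ is congruent to $\mathbf p^+_\epsilon$.

Only (P3) for the octahedron needs an argument. The lengths $1,1,2$ force $\mathbf y_{b'}$ to be the midpoint of $\mathbf y_{a'}$ and $\mathbf y_{c'}$. Hence $\|\mathbf z-\mathbf y_{a'}\|^2-2\|\mathbf z-\mathbf y_{b'}\|^2+\|\mathbf z-\mathbf y_{c'}\|^2=2$ for every point $\mathbf z$, and this determines the three unmeasured distances.

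Define

$$D_1(\mathbf y)=\det(\mathbf y_k-\mathbf y_a)_{k\in N\cup\{b\}},\qquad D_2(\mathbf y)=\det(\mathbf y_k-\mathbf y_a)_{k\in S}.$$

With suitably ordered columns, $D_1(\mathbf p^\pm_\epsilon)=\gamma_1\epsilon^2$ and $D_2(\mathbf p_\epsilon^\pm)=\pm\gamma_2\epsilon$, where $\gamma_1,\gamma_2>0$. We apply Lemma 2 with $\mathbf p=\mathbf p^+_\epsilon$, $\mathbf q=\mathbf p^-_\epsilon$ and $U=\{D_1D_2<0\}$, for a small $\epsilon>0$. The product $D_1D_2$ is invariant under all isometries, so (P3) gives condition (i).

The configurations $\mathbf p^\pm_\epsilon$ differ in only one pairwise distance, the one between $b$ and $c$. Its square is $1+(\epsilon\mp\epsilon^2)^2$, so $\sqrt{\mathcal F_{\mathbf d}(\mathbf q^\beta)}=O(\epsilon^3)$. Condition (ii) therefore follows once we prove that

$$\liminf_{\epsilon\to0^+}\ \epsilon^{-2}\inf\left\{\|\mathbf r_H(\mathbf y)-\mathbf r_H(\mathbf p^+_\epsilon)\|_\infty: D_1(\mathbf y)D_2(\mathbf y)=0\right\}>0. \tag{2}$$

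Suppose that (2) fails. Then, along a sequence $\epsilon\to0^+$, there are configurations $\mathbf y$ with $D_1(\mathbf y)D_2(\mathbf y)=0$ whose edge lengths differ from those of $\mathbf p^+_\epsilon$ by $o(\epsilon^2)$. The same is then true of the squared edge lengths. By compactness and (P3) with $\epsilon=0$, after applying isometries and passing to a subsequence, we have $\mathbf y\to\mathbf y^0$. Since $(a,b)$ is an edge, we may also assume that $(\mathbf y_b-\mathbf y_a)/\epsilon^2$ converges to a unit vector $\mathbf w$.

For a vertex $k$, put $\Delta_k(\mathbf y)=\|\mathbf y_k-\mathbf y_a\|^2-\|\mathbf y_k-\mathbf y_b\|^2$. Expanding the squares gives

$$\Delta_k(\mathbf y)=2\epsilon^2\,\mathbf w^T\mathbf y^0_k+o(\epsilon^2),\qquad \Delta_k(\mathbf p^+_\epsilon)=o(\epsilon^2). \tag{3}$$

For $k\in N$, these two quantities differ by $o(\epsilon^2)$. By (P1), $\mathbf w$ is orthogonal to $\Pi$. Thus $\mathbf w=\pm\mathbf e_n$ and $D_1(\mathbf y)/\epsilon^2\to\pm\gamma_1\neq0$.

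It now follows from (3) that $\Delta_k(\mathbf y)=o(\epsilon^2)$ for every $k$. By (P2), all squared distances within $S\cup\{a\}$ agree with those of $\mathbf p_\epsilon^+$ up to $o(\epsilon^2)$. The Gram determinant $D_2^2$ is a polynomial in these squared distances, so $D_2(\mathbf y)^2=\gamma_2^2\epsilon^2+o(\epsilon^2)$. Hence $D_1(\mathbf y)D_2(\mathbf y)\ne0$ for small $\epsilon$, a contradiction. □

**Illustration with four sensors.** Place sensors in the plane at $(0,0)$, $(0,\epsilon^2)$, $(-1,\epsilon)$ and $(1,0)$, and measure all six distances exactly. Moving the third sensor to $(-1,-\epsilon)$ gives a function value of at most $4\epsilon^6$. By (2), for small $\epsilon$, every continuous path from this point to a global minimum point must climb to a value of order at least $\epsilon^4$.

### 4.3 Stable Configurations with an Indefinite Stress Matrix

For $V_8$ and $C_5\times K_2$ we use prestress stability, a notion of Connelly and Whiteley [7]. Let $\mathbf q$ be a configuration of a graph $H$. Its *rigidity matrix* $\mathbf R$ is defined on the edges by $(\mathbf R\mathbf v)_{ij}=(\mathbf q_i-\mathbf q_j)^T(\mathbf v_i-\mathbf v_j)$. The elements of $\ker\mathbf R$ are the (infinitesimal) *flexes*. A flex is *trivial* if it is the velocity field of a rigid motion.

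For real edge coefficients $\boldsymbol\omega$, we set

$$\boldsymbol\Omega\equiv\sum_{(i,j)}\omega_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T,\qquad E(\mathbf v)\equiv\sum_{(i,j)}\omega_{ij}\|\mathbf v_i-\mathbf v_j\|^2 , \tag{4}$$

and we let $\boldsymbol\Omega$ act on configurations coordinate by coordinate. Then $\mathbf R^T\boldsymbol\omega=\boldsymbol\Omega\mathbf q$, and $\boldsymbol\omega$ is an *equilibrium stress* if this vector is zero. In that case, adding a trivial flex to $\mathbf v$ does not change $E(\mathbf v)$.

We call $(\mathbf q,\boldsymbol\omega)$ a *locked pair* if $\boldsymbol\omega$ is an equilibrium stress, $E(\mathbf v)>0$ for every non-trivial flex $\mathbf v$, and $\boldsymbol\Omega$ has a negative eigenvalue.

We will repeatedly use Finsler's lemma: if a quadratic form $Q_1$ is positive semi-definite and $Q_2$ is positive definite on $\ker Q_1$, then $Q_1+\epsilon Q_2$ is positive definite for all small $\epsilon>0$.

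**Lemma 3.** *Assume that $G$ has neither a $K_5$ nor a $K_{2,2,2}$ minor, and that some minor $H$ of $G$ has a locked pair $(\mathbf q,\boldsymbol\omega)$ in $\mathbb R^3$. Then $G$ is trapping in $\mathbb R^3$.*

*Proof.* By Finsler's lemma, there are $C,\gamma>0$ such that $E(\mathbf v)+C\|\mathbf R\mathbf v\|^2\ge2\gamma\|\mathbf v\|^2$ whenever $\mathbf v$ is orthogonal to the trivial flexes. For a configuration $\mathbf y$ of $H$ in any dimension, put

$$\boldsymbol\sigma=\mathbf s_H(\mathbf y)-\mathbf s_H(\mathbf q),\qquad\psi(\mathbf y)=\boldsymbol\omega^T\boldsymbol\sigma+C\|\boldsymbol\sigma\|^2 .$$

Thus $\psi$ is a continuous function of the edge lengths, and $\psi(\mathbf q)=0$.

For $\mathbf y$ in $\mathbb R^3$, let $\rho(\mathbf y)$ be its distance from the set of configurations congruent to $\mathbf q$. After an isometry, $\mathbf y=\mathbf q+\mathbf v$, where $\|\mathbf v\|=\rho(\mathbf y)$ and $\mathbf v$ is orthogonal to the trivial flexes. Since $\sigma_{ij}=2(\mathbf R\mathbf v)_{ij}+\|\mathbf v_i-\mathbf v_j\|^2$, we get $\boldsymbol\omega^T\boldsymbol\sigma=E(\mathbf v)$ and $\|\mathbf R\mathbf v\|^2\le\|\boldsymbol\sigma\|^2+O(\|\mathbf v\|^4)$. Hence, for some $\eta>0$,

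$$\psi(\mathbf y)\ge\gamma\rho(\mathbf y)^2\quad\text{whenever }\rho(\mathbf y)\le\eta. \tag{5}$$

Choose $\mathbf z$ with $\mathbf z^T\boldsymbol\Omega\mathbf z<0$, and define $\mathbf p_i=(\mathbf q_i,\epsilon z_i)\in\mathbb R^4$. By Theorem 2, $\mathbf d=\mathbf r_G(\mathbf p^\beta)$ is attained in $\mathbb R^3$. We apply Lemma 2 with $U=\{\rho<\eta\}$.

For small $\epsilon>0$ we have $\psi(\mathbf p)=\epsilon^2\mathbf z^T\boldsymbol\Omega\mathbf z+O(\epsilon^4)<0$, so (5) gives condition (i). On $\partial U$ we have $\psi\ge\gamma\eta^2$, so the edge lengths there avoid a fixed neighborhood of $\mathbf r_H(\mathbf q)$. As $\epsilon\to0$, we have $\mathbf r_H(\mathbf p)\to\mathbf r_H(\mathbf q)$ and $\mathcal F_{\mathbf d}(\mathbf q^\beta)\to0$, which gives condition (ii). □

Both remaining graphs are $3$-regular. A stressed vertex of degree three is coplanar with its neighbors, and moving it perpendicularly to that plane is a flex. The next lemma uses these flexes to reduce the search for a locked pair to a condition on one matrix. The diagonal rescaling in its proof is the standard projective transformation of a stress matrix (see, for example, [8]).

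**Lemma 4.** *Let $H$ be a connected $3$-regular graph on $k$ vertices. Let $\mathbf M$ be a symmetric $k\times k$ matrix whose non-zero off-diagonal entries are exactly those on the edges of $H$. Assume that*

*(i) $\mathbf M$ has a negative eigenvalue and a four-dimensional kernel;*

*(ii) for each vertex $i$, the vectors in $\ker\mathbf M$ that vanish at $i$ and at its neighbors form a line, spanned by $\boldsymbol\pi_i$;*

*(iii) $\Lambda\colon\ker\mathbf M\to\mathbb R^3$ is a linear map whose kernel is spanned by a vector $\mathbf h$ with no zero entry;*

*(iv) with $\boldsymbol\nu_i=\Lambda\boldsymbol\pi_i$, the matrix $\widehat M_{ij}\equiv M_{ij}\,\boldsymbol\nu_i^T\boldsymbol\nu_j$ has at least $3k/2-5$ positive eigenvalues.*

*Then $H$ has a locked pair in $\mathbb R^3$.*

*Proof.* Choose a linear functional $\mu$ on $\ker\mathbf M$ with $\mu(\mathbf h)=1$. The functional $\mathbf f\mapsto f_i/h_i-\mu(\mathbf f)$ vanishes at $\mathbf h$, so there is $\mathbf q_i\in\mathbb R^3$ with

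$$f_i/h_i=\mu(\mathbf f)+\mathbf q_i^T\Lambda\mathbf f,\qquad\forall\,\mathbf f\in\ker\mathbf M. \tag{6}$$

Since $(\mu,\Lambda)$ is an isomorphism onto $\mathbb R^4$, formula (6) identifies $\ker\mathbf M$ with the space of affine functions on $\mathbb R^3$. In particular, the points $\mathbf q_i$ affinely span $\mathbb R^3$.

The matrix $\boldsymbol\Omega=\operatorname{diag}(\mathbf h)\,\mathbf M\operatorname{diag}(\mathbf h)$ annihilates the all-ones vector and the three coordinates of $\mathbf q$. It therefore has the form (4), for the equilibrium stress $\omega_{ij}=-h_ih_jM_{ij}\ne0$. By (i), it has a negative eigenvalue.

By (ii) and (6), the three edge vectors at $\mathbf q_i$ span exactly a plane, whose normal is $\boldsymbol\nu_i$. Up to scale, they have one linear dependency, which is given by $\boldsymbol\omega$. Since $H$ is connected and $\boldsymbol\omega$ has no zero entry, every equilibrium stress is a multiple of $\boldsymbol\omega$. Hence $\operatorname{rank}\mathbf R=3k/2-1$, and the flexes form a space of dimension $3k/2+1$. The trivial flexes account for six of these dimensions.

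For any $\mathbf t\in\mathbb R^k$, the field $\mathbf v_i=t_i\boldsymbol\nu_i/h_i$ is a flex, and

$$E(\mathbf v)=\sum_{i,j=1}^k\Omega_{ij}\mathbf v_i^T\mathbf v_j=\mathbf t^T\widehat{\mathbf M}\mathbf t .$$

By (iv), $E$ is positive definite on a space of flexes of dimension $3k/2-5$. Since $E$ vanishes on the trivial flexes, this space is a complement to them in $\ker\mathbf R$. Thus $E$ is positive on every non-trivial flex. □

**Lemma 5.** *The pentagonal prism has a locked pair in $\mathbb R^3$.*

*Proof.* Label the two pentagons by $a_j$ and $b_j$, $j\in\mathbb Z_5$, with $a_j$ adjacent to $b_j$. Let $\mathbf A$ be the adjacency matrix of the $5$-cycle, and let $\theta=2\pi/5$ and $\varphi=(1+\sqrt5)/2$. The eigenvalues of $\mathbf A$ are $2$, $2\cos\theta=\varphi^{-1}$ and $2\cos2\theta=-\varphi$, and the last two are double. Define

$$\mathbf M=\begin{bmatrix}\mathbf I-\mathbf A&-\mathbf I\\-\mathbf I&2\mathbf I+\mathbf A\end{bmatrix},\qquad\mathbf B(\lambda)=\begin{bmatrix}1-\lambda&-1\\-1&2+\lambda\end{bmatrix}.$$

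The matrix $\mathbf B(\lambda)$ has trace $3$ and determinant $1-\lambda-\lambda^2$. It is positive definite for $-\varphi<\lambda<\varphi^{-1}$. At both endpoints it is positive semi-definite, with kernel spanned by $(1,1-\lambda)$. At $\lambda=2$ it is indefinite.

Diagonalizing $\mathbf A$ splits $\mathbf M$ into the blocks $\mathbf B(\lambda)$. This proves condition (i) of Lemma 4, and shows that $\ker\mathbf M$ consists of the vectors $(\mathbf f,(\mathbf I-\mathbf A)\mathbf f)$ with $\sum_jf_j=0$. We describe such a vector by $\mathbf f$.

Vanishing at $a_j$ and its neighbors amounts to $f_{j-1}=f_j=f_{j+1}=0$. Vanishing at $b_j$ and its neighbors amounts to $f_j=0$ and $f_{j+2}=f_{j+1}=-f_{j-1}=-f_{j-2}$. So condition (ii) holds with

$$\boldsymbol\pi_{a_j}=\frac{\mathbf e_{j+2}-\mathbf e_{j-2}}{2\sin2\theta},\qquad\boldsymbol\pi_{b_j}=\frac{\mathbf e_{j+1}+\mathbf e_{j+2}-\mathbf e_{j-1}-\mathbf e_{j-2}}{2(\sin\theta+\sin2\theta)}.$$

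For $\epsilon>0$, let $\Lambda\mathbf f=\sum_jf_j\,(\sin j\theta,\,-\cos j\theta,\,-\epsilon\sin2j\theta)$. Its kernel is spanned by $\mathbf h=(\mathbf g,\varphi^2\mathbf g)$, where $g_j=\cos2j\theta\ne0$. This is condition (iii). Using $\sin\theta/\sin2\theta=\varphi$, we find

$$\boldsymbol\nu_{a_j}=(\cos j\theta,\ \sin j\theta,\ \epsilon\varphi g_j),\qquad\boldsymbol\nu_{b_j}=(\cos j\theta,\ \sin j\theta,\ \epsilon\varphi^{-3}g_j).$$

Thus $\widehat{\mathbf M}=\mathbf M_0+\epsilon^2\mathbf M_1$, where $\mathbf M_1$ comes from the third coordinates, and $\mathbf M_0$ is obtained from $\mathbf M$ by replacing $\mathbf A$ with $(\cos\theta)\mathbf A$.

The matrix $(\cos\theta)\mathbf A$ has the simple eigenvalue $\varphi^{-1}$. Its other eigenvalues, $\varphi^{-2}/2$ and $-1/2$, lie in $(-\varphi,\varphi^{-1})$. Hence $\mathbf M_0$ is positive semi-definite, with kernel spanned by $\mathbf t=(\mathbf 1,\varphi^{-2}\mathbf 1)$. For this vector,

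$$\mathbf t^T\mathbf M_1\mathbf t=\|\mathbf g\|^2\,(\varphi,\varphi^{-5})\,\mathbf B(-\varphi)\,(\varphi,\varphi^{-5})^T>0,$$

because $(\varphi,\varphi^{-5})$ is not parallel to $(1,1+\varphi)$. By Finsler's lemma, $\widehat{\mathbf M}$ has $10$ positive eigenvalues for small $\epsilon$, which is condition (iv). □

**Lemma 6.** *The Wagner graph has a locked pair in $\mathbb R^3$.*

*Proof.* Label the vertices by $\mathbb Z_8$ and define

$$(\mathbf M\mathbf f)_j=f_j-\sqrt2\,(f_{j-1}+f_{j+1})-f_{j+4}.$$

We say that $\cos(mj\pi/4)$ and $\sin(mj\pi/4)$ have frequency $m$. The eigenvalues of $\mathbf M$ at the frequencies $0,1,2,3,4$ are $-2\sqrt2,\,0,\,0,\,4,\,2\sqrt2$. So condition (i) of Lemma 4 holds, and each kernel vector is a sum $f^{(1)}+f^{(2)}$ of trigonometric functions of frequencies $1$ and $2$.

Vanishing at $0$ and $4$ removes both cosine terms, and vanishing at $\pm1$ fixes the ratio of the sine terms. By cyclic symmetry, condition (ii) holds with

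$$\boldsymbol\pi_i(j)=\sqrt2\sin\frac{(j-i)\pi}4-\sin\frac{(j-i)\pi}2 .$$

For small $\epsilon,\delta>0$, let $\mathbf P$ be a $2\times2$ matrix whose columns are unit vectors with inner product $\epsilon^2\delta$. Define

$$\Lambda\mathbf f=\left(\mathbf P\begin{bmatrix}f^{(2)}(-1)\\f^{(2)}(0)\end{bmatrix},\ -\frac{\epsilon}{\sqrt2}\,f^{(1)}(1/2)\right).$$

Its kernel is spanned by the vector with entries $h_j=\sin((2j-1)\pi/8)\ne0$, which gives condition (iii). Moreover, $\boldsymbol\nu_i=\left(\mathbf P(\cos\frac{i\pi}2,\sin\frac{i\pi}2)^T,\ \epsilon h_i\right)$. Writing $\mathbf h\circ\mathbf t$ for the entrywise product, we obtain $\mathbf t^T\widehat{\mathbf M}\mathbf t=Q_1+\epsilon^2(Q_2+\delta Q_3)$, where

$$Q_1=\sum_{i=0}^3(t_i-t_{i+4})^2,\qquad Q_2=(\mathbf h\circ\mathbf t)^T\mathbf M(\mathbf h\circ\mathbf t),\qquad Q_3=-2\sqrt2\sum_{i=0}^7(-1)^it_it_{i+1}.$$

We restrict these forms to the seven-dimensional space $\sum_it_i=0$. The kernel of $Q_1$ consists of the vectors of period $4$. For such a vector, $\mathbf h\circ\mathbf t$ changes sign under $i\mapsto i+4$, so it contains only the frequencies $1$ and $3$. Hence $Q_2\ge0$ on $\ker Q_1$, with equality only if $\mathbf h\circ\mathbf t$ has frequency $1$.

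In the case of equality, $\mathbf t$ is a combination of $\mathbf 1$ and the vector $t^*_i=\cot((2i-1)\pi/8)$. Since $\sum_it_i^*=0$, it is a multiple of $\mathbf t^*$. Finally, $t_0^*-t_2^*=-2\sqrt2$ and $t^*_1-t^*_3=2\sqrt2$, so

$$Q_3(\mathbf t^*)=-4\sqrt2\,(t^*_0-t^*_2)(t^*_1-t^*_3)>0.$$

By Finsler's lemma, $Q_2+\delta Q_3$ is positive definite on $\ker Q_1$ for a small $\delta$. Fixing this $\delta$ and applying the lemma again, we see that $\widehat{\mathbf M}$ has at least $7$ positive eigenvalues for small $\epsilon$. This is condition (iv). □

The three constructions together give our main result.

**Theorem 3.** *Let $n\in\{1,2,3\}$ and let $G$ be a connected graph with $\operatorname{tw}(G)>n$. Then $G$ is trapping in $\mathbb R^n$. In particular, there is a non-empty open set of true positions whose exact distances give Problem (1) a non-global local minimum point.*

*Proof.* We use Theorem 1. For $n=1$, the graph contains a cycle and Proposition 1 applies. For $n=2$, it has a $K_4$ minor and Proposition 2 applies. For $n=3$, Proposition 2 applies if $G$ has a $K_5$ or a $K_{2,2,2}$ minor. Otherwise, $G$ has a $C_5\times K_2$ or a $V_8$ minor, and Lemma 3 applies by Lemma 5 or Lemma 6. The open set of positions is $\mathbf r_G^{-1}(\mathcal D)$. □

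*Remark* 1. For $n=2,3$, Theorem 3 remains true if the terms in (1) carry arbitrary fixed positive weights. The weights change only the constants in Lemmas 1 and 2, and in both constructions the ratio of the left-hand side to the right-hand side of Lemma 2(ii) can be made arbitrarily large.

## 5 Classifying Networks

In this section, we show that there are no further obstructions. Graphs of treewidth at most $n$ can be realized in $\mathbb R^n$ by gluing simplices [4, 19]. If the map from configurations to squared lengths were open onto its image, convexity would imply that all local minima are global (see [17] for this principle). The map need not be open at degenerate simplices, but a weaker property is enough.

Let $\operatorname{tw}(G)\le n$, and let $T\supseteq G$ be a graph, numbered as in the definition of treewidth. Let $\mathcal C$ be the set of all vectors $\mathbf s_T(\mathbf p)$, with $\mathbf p$ in any Euclidean space. Concatenating coordinates shows that $\mathcal C$ is a convex cone.

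**Lemma 7.** *Let $\mathbf x\in\mathbb R^{nK}$, and let $\mathcal Z$ be the path component of $\mathbf x$ in $\{\mathbf y\in\mathbb R^{nK}:\mathbf s_T(\mathbf y)=\mathbf s_T(\mathbf x)\}$. If $\boldsymbol\sigma^l\in\mathcal C$ and $\boldsymbol\sigma^l\to\mathbf s_T(\mathbf x)$, then along a subsequence there are $\mathbf y^l\in\mathbb R^{nK}$, with $\mathbf s_T(\mathbf y^l)=\boldsymbol\sigma^l$, that converge to a point of $\mathcal Z$.*

*Proof.* We use induction on the number of vertices of $T$, the case of one vertex being trivial. Let $S$ be the set of neighbors of vertex $K$ in $T$. The induction hypothesis gives points $\mathbf y_i^l\to\mathbf y_i$ for $i<K$, and a length-preserving path from $(\mathbf x_i)_{i<K}$ to $(\mathbf y_i)_{i<K}$.

Along this path the clique $S$ stays in one orbit of the isometry group. Its motion therefore lifts to a continuous family of isometries starting at the identity. Applying this family to $\mathbf x_K$ gives a point $\mathbf y_K$ with $(\mathbf y_1,\ldots,\mathbf y_K)\in\mathcal Z$.

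The clique $S\cup\{K\}$ has at most $n+1$ vertices, so its squared lengths in $\boldsymbol\sigma^l$ are attained in $\mathbb R^n$. We can thus choose $\mathbf y^l_K$ with $\mathbf s_T(\mathbf y^l)=\boldsymbol\sigma^l$. Along a subsequence, $\mathbf y_K^l\to\mathbf y_K'$.

The points $\mathbf y_K$ and $\mathbf y'_K$ have the same distances to the points $(\mathbf y_i)_{i\in S}$, and the set of all such points is a sphere or a single point. If this set is connected, then the limit of $\mathbf y^l$ lies in $\mathcal Z$. Otherwise, $(\mathbf y_i)_{i\in S}$ are $n$ affinely independent points, and $\mathbf y_K'$ is either $\mathbf y_K$ or its mirror image in the hyperplane through them. In the latter case, we reflect $\mathbf y^l_K$ in the hyperplane through $(\mathbf y^l_i)_{i\in S}$, and the new points converge to $\mathbf y_K$. □

**Proposition 3.** *If $\operatorname{tw}(G)\le n$, then $\mathcal F_{\mathbf d}$ has no trap, for any positive $\mathbf d$.*

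*Proof.* We have $\mathcal F_{\mathbf d}=f\circ\mathbf s_T$, where $f(\boldsymbol\sigma)=\sum_{(i,j)\in\mathcal E}(\sigma_{ij}-2d_{ij}\sqrt{\sigma_{ij}}+d_{ij}^2)$ is convex. Suppose that $\mathbf x$ minimizes $\mathcal F_{\mathbf d}$ over a trap, and let $\mathbf x^*$ be a global minimum point. The vectors $\boldsymbol\sigma^l=(1-1/l)\,\mathbf s_T(\mathbf x)+(1/l)\,\mathbf s_T(\mathbf x^*)$ lie in $\mathcal C$ and satisfy $f(\boldsymbol\sigma^l)<\mathcal F_{\mathbf d}(\mathbf x)$.

Lemma 7 gives points $\mathbf y^l$ with $\mathcal F_{\mathbf d}(\mathbf y^l)<\mathcal F_{\mathbf d}(\mathbf x)$ that converge to a point of $\mathcal Z$, which is contained in the trap. A sub-level set has finitely many components, all closed, so $\mathbf y^l$ lies in the trap for large $l$. This contradicts the choice of $\mathbf x$. □

We call $\mathbf x$ a *second-order stationary point* if $\mathbf x_i\ne\mathbf x_j$ for all $(i,j)\in\mathcal E$, $\nabla\mathcal F_{\mathbf d}(\mathbf x)=\mathbf 0$ and $\nabla^2\mathcal F_{\mathbf d}(\mathbf x)\succeq0$. For positive $\mathbf d$, every local minimum point is of this kind, because neighbors never coincide there (see [11] and [15, Theorem 1]). The following consequence of Sard's theorem is proved in Appendix A.

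**Lemma 8.** *Let $G$ be connected and $n\geq1$. For almost every positive $\mathbf d$, and every second-order stationary point $\mathbf x$, the function $\mathcal F_{\mathbf d}$ is constant on the component of $\{\mathcal F_{\mathbf d}\le\mathcal F_{\mathbf d}(\mathbf x)\}$ that contains $\mathbf x$.*

We can now answer the question posed in Section 1.

**Theorem 4.** *Let $G$ be a connected graph and let $n\in\{1,2,3\}$. The following statements about Problem (1) are equivalent.*

*(i) $\operatorname{tw}(G)\le n$.*

*(ii) There is no trap for any positive $\mathbf d$.*

*(iii) For almost every positive $\mathbf d$, every second-order stationary point is a global minimum point.*

*(iv) For almost every positive $\mathbf d$, every local minimum point is global.*

*(v) There is no trap for any positive noise-free $\mathbf d$.*

*Moreover, (i) implies the other four statements in every dimension $n$.*

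*Proof.* Proposition 3 gives (i)$\Rightarrow$(ii). Under (ii), the component in Lemma 8 contains a global minimum point, which gives (iii). The implications (iii)$\Rightarrow$(iv) and (ii)$\Rightarrow$(v) are immediate. None of these steps restricts $n$. For $n\le3$, Theorem 3 shows that (iv) and (v) both fail when (i) fails. □

On the networks in (i), for almost all data, every non-optimal point can therefore be improved by a local step. Either the escape procedure of [15] applies, or the gradient is non-zero, or the Hessian has a negative eigenvalue.

However, these networks are too sparse to determine the positions. Recall that $G$ is *generically globally rigid* in $\mathbb R^n$ if generic positions are determined by their edge lengths up to congruence. This is the anchor-free form of unique localizability.

**Corollary 1.** *Let $n\in\{1,2,3\}$. Every generically globally rigid graph in $\mathbb R^n$ with at least $n+2$ vertices is trapping in $\mathbb R^n$.*

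*Proof.* Such a graph is $(n+1)$-connected [16], so all its degrees exceed $n$. In a graph of treewidth at most $n$, the last vertex of the numbering has degree at most $n$. Hence $\operatorname{tw}(G)>n$, and Theorem 3 applies. □

*Remark* 2. The words "almost every" cannot be removed from (iii). In $\mathbb R^3$, let $\mathbf q=(-\mathbf e_1,\mathbf 0,\mathbf e_1,\mathbf e_2,\mathbf e_3)$, and measure all pairs except $(4,5)$. This graph has treewidth $3$. Take $d_{12}=d_{23}=1+2\epsilon$ and $d_{13}=2-2\epsilon$, and let the other measurements be the distances in $\mathbf q$.

With $\mathbf z=(1,-2,1,0,0)$, formula (7) below holds at $\mathbf q$ with $\boldsymbol\Omega=-\epsilon\mathbf z\mathbf z^T$, so $\mathbf q$ is stationary. For a flex $\mathbf v$, the edges of the collinear triangle, of vertex $4$ and of vertex $5$ force the three coordinates of $\sum_iz_i\mathbf v_i$ to vanish, in that order. Hence $\|\sum_iz_i\mathbf v_i\|\le C\|\mathbf R\mathbf v\|$ for some $C$ and all $\mathbf v$, and the Hessian is positive semi-definite for small $\epsilon>0$. However, adding a small multiple of $\mathbf z$ as a fourth coordinate lowers the function value. By Theorem 2, this lower value is attained in $\mathbb R^3$.

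*Remark* 3. Theorem 3 does not extend to all dimensions. If $n(n+1)/2>|\mathcal E|$, the rank reduction argument of [2, 6] excludes traps, as follows. Suppose that $\mathbf x$ minimizes $\mathcal F_{\mathbf d}$ over a trap. By counting dimensions, some symmetric matrix $\mathbf S$ with a negative eigenvalue satisfies $(\mathbf x_i-\mathbf x_j)^T\mathbf S(\mathbf x_i-\mathbf x_j)=0$ on all edges. The maps $(\mathbf I+t\mathbf S)^{1/2}$ move $\mathbf x$ into a hyperplane without changing any edge length, so we may assume that $\mathbf x$ lies in a hyperplane.

Testing the Hessian in (7) perpendicularly to the hyperplane gives $\boldsymbol\Omega\succeq0$. Convexity in the squared lengths then yields $\mathcal F_{\mathbf d}(\mathbf y)\ge\mathcal F_{\mathbf d}(\mathbf x)+E(\mathbf y)\ge\mathcal F_{\mathbf d}(\mathbf x)$ for all $\mathbf y$, a contradiction. Thus bounded-degree expanders have no traps in a dimension of order $\sqrt K$, although their treewidth is of order $K$ [14].

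## 6 Conclusion

In this paper, we determined the connected networks for which, in dimension $n\le3$ and for almost all measurements, saddle points are the only obstacle in Problem (1). They are exactly the networks of treewidth at most $n$. Every other connected network has non-global local minima already for noise-free data. This includes every generically globally rigid network with at least $n+2$ sensors, so on such networks a guarantee for local methods must also use the positions, the starting point or a relaxation of the problem.

Our traps are built near degenerate configurations, and we make no claim about how often they are met in practice. We leave open the characterization for $n\ge4$, as well as the validity of Corollary 1 in those dimensions.

## A Appendix

Here we prove Lemma 8. Let $\mathbf x$ be a point at which all edge lengths $r_{ij}$ are positive, and let $\mathbf R$ be its rigidity matrix. Put $\omega_{ij}=1-d_{ij}/r_{ij}$ and $\mathbf D=\operatorname{diag}(d_{ij}/r_{ij}^3)$. In the notation of (4), direct differentiation (compare [15, Corollary 1]) gives

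$$\nabla\mathcal F_{\mathbf d}(\mathbf x)=2\boldsymbol\Omega\mathbf x,\qquad\nabla^2\mathcal F_{\mathbf d}(\mathbf x)=2\left(\boldsymbol\Omega+\mathbf R^T\mathbf D\mathbf R\right). \tag{7}$$

*Proof of Lemma 8.* If $n=1$, the Hessian is twice the Laplacian of $G$. A stationary point is then a strict local minimum point modulo translations, and the component in question consists of its translates. From now on, let $n\ge2$.

*Step 1: the exceptional set.* The sets of $\boldsymbol\omega\in\mathbb R^{\mathcal E}$ on which $\boldsymbol\Omega$ has a given rank are semi-algebraic. Hence $\mathbb R^{\mathcal E}$ is a finite union of smooth submanifolds $W$, on each of which this rank is constant [5]. For each $W$, the set

$$\mathcal M_W=\{(\boldsymbol\omega,\mathbf x):\boldsymbol\omega\in W,\ \boldsymbol\Omega\mathbf x=\mathbf 0,\ r_{ij}>0\text{ for all }(i,j)\in\mathcal E\}$$

is an open subset of a vector bundle over $W$, and so it is a smooth manifold. Define $\Psi\colon\mathcal M_W\to\mathbb R^{\mathcal E}$ by $\Psi_{ij}=(1-\omega_{ij})r_{ij}$. By (7), $\mathbf x$ is stationary for $\mathbf d$ exactly when $(\boldsymbol\omega,\mathbf x)\in\Psi^{-1}(\mathbf d)$ for some $W$ and $\boldsymbol\omega$. By Sard's theorem, almost every positive $\mathbf d$ is a regular value of all these maps. Fix such a $\mathbf d$.

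*Step 2: the kernel of the Hessian.* Let $(\boldsymbol\omega,\mathbf x)\in\Psi^{-1}(\mathbf d)$ and $\mathbf H=\nabla^2\mathcal F_{\mathbf d}(\mathbf x)$. A tangent vector $(\dot{\boldsymbol\omega},\dot{\mathbf x})$ to $\mathcal M_W$ satisfies $\mathbf R^T\dot{\boldsymbol\omega}+\boldsymbol\Omega\dot{\mathbf x}=\mathbf 0$. Let $\dot{\mathbf d}$ be its image under the differential of $\Psi$, and put $u_{ij}=\dot d_{ij}/r_{ij}$. Then

$$\mathbf u=-\dot{\boldsymbol\omega}+\mathbf D\mathbf R\dot{\mathbf x},\qquad\text{and hence}\qquad2\mathbf R^T\mathbf u=\mathbf H\dot{\mathbf x}.$$

By regularity, $\mathbf u$ ranges over all of $\mathbb R^{\mathcal E}$. Therefore every $\mathbf v\in\ker\mathbf H$ satisfies $\mathbf R\mathbf v=\mathbf 0$, and then $\boldsymbol\Omega\mathbf v=\mathbf 0$ by (7). It follows that $(\mathbf 0,\mathbf v)$ is tangent to $\mathcal M_W$ and is annihilated by the differential of $\Psi$. It is thus tangent to the manifold $\Psi^{-1}(\mathbf d)$.

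On this manifold, $\boldsymbol\omega$ is a smooth function of $\mathbf x$. So it projects diffeomorphically onto a manifold $\mathcal N$ of stationary points, whose tangent space at $\mathbf x$ contains $\ker\mathbf H$. Conversely, at every point of $\mathcal N$, the tangent space lies in the kernel of the Hessian.

*Step 3: an open and closed set.* Let $\mathbf x$ be second-order stationary, and let $c=\mathcal F_{\mathbf d}(\mathbf x)$. Denote by $Z$ the set of all second-order stationary points with value $c$.

By Step 2, $\mathbf H$ is positive definite on the normal space of $\mathcal N$ at $\mathbf x$. By continuity, the same holds at the nearby points of $\mathcal N$, which therefore belong to $Z$. Taylor's formula in the normal directions shows that, near $\mathbf x$, the set $\{\mathcal F_{\mathbf d}\le c\}$ coincides with $\mathcal N$. This argument applies at every point of $Z$, so $Z$ is relatively open in $\{\mathcal F_{\mathbf d}\le c\}$.

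To see that $Z$ is closed, we use the degree bound of [15, Theorem 4], whose proof needs only $n\ge2$ and a positive semi-definite Hessian. Indeed, let $\mathbf v$ move sensor $i$ alone, by a unit vector orthogonal to $\mathbf x_i-\mathbf x_j$. In $\frac12\mathbf v^T\mathbf H\mathbf v$, the edge $(i,j)$ contributes $1-d_{ij}/r_{ij}$, and every other edge at $i$ contributes at most $1$. Hence $r_{ij}\ge d_{ij}/\deg(i)$ throughout $Z$. The function is therefore smooth near any limit point of $Z$, and such a point belongs to $Z$.

Being open and closed in $\{\mathcal F_{\mathbf d}\le c\}$, the set $Z$ contains the whole component of $\mathbf x$. □
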